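# Extremal Strictly Subgaussian Quadratic Forms and the Exact Cost of Exploration in Multi-group Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well strictly subgaussian noise can hide its variance, and what this costs an algorithm that allocates samples by estimated variances. There are three results. First, for independent strictly subgaussian coordinates of unit variance and every positive semidefinite $B$, we prove
$$\mathbb E\,e^{-X^\top BX}\le\det\big(\tfrac23I+\tfrac13e^{-3B}\big).$$
For every spectrum the bound is attained, by a three-point law. This gives the optimal lower-tail exponent of the sample variance. Second, we extend the bound to all symmetric matrices, which strengthens the recent sharp Hanson–Wright inequality for this class. Third, for multi-group mean estimation with $K$ strictly subgaussian groups, budget $T$ and any finite norm $p\ge1$, the minimax relative regret is $\big(2(K-1)\log_{3/2}T+O(\log\log T)\big)/T$. A greedy rule with a logarithmic warm start attains it.

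## 1 Introduction

In multi-group mean estimation, a fixed budget is divided among several groups, and the best division depends on their unknown variances. Wei et al. (2025) observe that the optimal allocation already samples each group linearly often, and they design algorithms that need no further exploration. Their best guarantees are for strictly subgaussian groups, whose variance proxy equals their variance. For this class, their bound on the sample variance has the same leading term as the Gaussian bound.

The dangerous error for an allocation rule is to underestimate a variance, because the group is then starved of samples. Subgaussianity limits how large a variable can be, so it does not directly say how small a sample variance can be. This raises two questions. *What is the exact worst case for the lower tail of a strictly subgaussian quadratic form? How much exploration does that worst case force when no lower bound on the variances is known?* One three-point distribution determines both answers.

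**Literature Review.** Hsu et al. (2012) show that the Gaussian maximizes the moment generating function of a positive semidefinite form on the upper side. Lower tails are usually handled by the Hanson–Wright inequality (Rudelson and Vershynin 2013, Ziemann 2025). The best version we know for strictly subgaussian coordinates is in arXiv:2612.51047. It is a two-sided subgamma bound with variance factor $2\|A\|_F^2$ and scale $2\|A\|$. These constants are optimal for a two-sided bound of that form, but they do not identify the worst lower tail.

For the allocation problem with finite $p$, Aznag et al. (2025) and Wei et al. (2025) bound the relative regret by $O(\log T/T)$ on each fixed instance. To our knowledge, the minimax constant over strictly subgaussian instances was not known. Appendix A discusses other related work.

**Contributions.** We find the largest possible Laplace transform of a positive semidefinite form with a given spectrum (Theorem 3.1). We then prove one inequality that contains this result, the Gaussian comparison of Hsu et al. for our class, and the sharp Hanson–Wright bound (Theorem 4.1). Finally, we determine the minimax relative regret with its leading constant (Corollary 5.3). The leading term comes entirely from pulls that the oracle would not make.

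## 2 Problem Setup

Fix $K\ge2$ and $p\in[1,\infty)$. In each of $T$ rounds, a possibly randomized policy $\pi$ selects a group, or arm, and observes a fresh sample from it. Arm $k$ has mean $\mu_k$ and variance $\sigma_k^2$, and is selected $n_k$ times in total. As in Wei et al. (2025), the objective is
$$R_p(\boldsymbol n)=\Big(\sum_{k=1}^K\frac{\sigma_k^{2p}}{n_k^p}\Big)^{1/p},$$
which is infinite if some $n_k=0$. Put $q=2p/(p+1)$. By their Proposition 2.1, the minimizer over real allocations and its value are
$$n_k^*=\frac{\sigma_k^q}{\sum_j\sigma_j^q}\,T,\qquad R_p(\boldsymbol n^*)=\frac1T\Big(\sum_k\sigma_k^q\Big)^{2/q}.$$
The *relative regret* of $\pi$ on an instance $\mathcal P$ is
$$\operatorname{Reg}_T(\pi,\mathcal P)=\frac{\mathbb E\,R_p(\boldsymbol n)}{R_p(\boldsymbol n^*)}-1.$$

**Definition 2.1.** We write $X\in\mathcal S$ if $\mathbb EX^2=1$ and $\mathbb Ee^{tX}\le e^{t^2/2}$ for all real $t$. Scalar multiples of such variables are called *strictly subgaussian*.

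Expansion at $t=0$ shows that every $X\in\mathcal S$ has $\mathbb EX=\mathbb EX^3=0$ and $\mathbb EX^4\le3$. Sums of independent strictly subgaussian variables are strictly subgaussian. Symmetry is not assumed.

**Assumption 2.2.** Arm $k$ has the law of $\mu_k+\sigma_kX_k$, where $X_k\in\mathcal S$ and $0<\sigma_k\le\sigma$. The constant $\sigma$ is known.

Suprema and infima over $\mathcal P$ range over these instances.

### 2.1 The three-point law

Let $\zeta$ equal $0$ with probability $2/3$, and $\pm\sqrt3$ with probability $1/6$ each. For $j\ge1$ we have $\mathbb E\zeta^{2j}=3^{j-1}\le(2j-1)!!$, so $\zeta\in\mathcal S$. For $b\ge0$, define
$$h(b)=\log\mathbb Ee^{-b\zeta^2}=\log\big(\tfrac23+\tfrac13e^{-3b}\big),\qquad c(b)=-h'(b)=\frac3{1+2e^{3b}},\qquad w(b)=\frac{1-c(b)}{2b},$$
with $w(0)=1$. We will use the relations
$$c'=-c(3-c),\qquad h=-3b-\log c,\qquad 0\le1-c\le2b,\qquad -b\le h\le-b+b^2. \tag{1}$$
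The first two are direct computations. The third holds because $c(3-c)\le2$ for $c\in(0,1]$, and the fourth follows by integration. In particular, $0<w\le1$.

## 3 Positive Semidefinite Case

In Theorems 3.1 and 4.1 and Corollary 4.2, $X=(X_1,\dots,X_n)$ has independent coordinates in $\mathcal S$, whose laws may differ.

**Theorem 3.1.** *For every positive semidefinite $B\in\mathbb R^{n\times n}$ and every $x_0\in\mathbb R^n$,*
$$\mathbb E\exp\big(-(X-x_0)^\top B(X-x_0)\big)\le\det\big(\tfrac23I+\tfrac13e^{-3B}\big).$$
*Equality holds when $B$ is diagonal, $x_0=0$, and the coordinates are copies of $\zeta$.*

Thus, for each spectrum, the right side is the exact maximum over all laws, eigenvectors and shifts. There is no restriction on $\|B\|$.

### 3.1 Analysis of Theorem 3.1

We integrate out one coordinate at a time. Given the other coordinates, the exponent has a quadratic term and a linear term, which must be controlled together.

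**Lemma 3.2.** *For every $X\in\mathcal S$, $b\ge0$ and $\ell\in\mathbb R$,*
$$\log\mathbb E\,e^{\ell X-bX^2}\le h(b)+\tfrac12w(b)\ell^2.$$

At $b=0$ this is the definition of $\mathcal S$. The proof increases $b$ and rules out a first point of contact between the two sides.

The specific coefficient $w(b)$ is what makes the induction close. With it, the matrix left after one step is a Schur complement of a shift of $B$, and eigenvalue interlacing compares the two determinants.

### 3.2 Variance concentration

Define
$$I(\theta)=\frac\theta3\log\theta+\Big(1-\frac\theta3\Big)\log\frac{3-\theta}2\quad(0\le\theta\le1),\qquad J(\theta)=\frac{\theta-1-\log\theta}2\quad(\theta\ge1).$$

**Corollary 3.3.** *Let $Y_1,Y_2,\dots$ be i.i.d. with $(Y_i-\mu_Y)/\sigma_Y\in\mathcal S$. Let $\hat\sigma_m^2$ be the unbiased sample variance of the first $m$ observations. For $n\ge2$,*
$$\mathbb P\big(\exists m\ge n:\ \hat\sigma_m^2\le\theta\sigma_Y^2\big)\le e^{-(n-1)I(\theta)}\qquad(0\le\theta\le1), \tag{2}$$
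$$\mathbb P\big(\exists m\ge n:\ \hat\sigma_m^2\ge\theta\sigma_Y^2\big)\le e^{-(n-1)J(\theta)}\qquad(\theta\ge1). \tag{3}$$
*Moreover, $I(\theta)\ge(1-\theta)^2/4$, and $I(\theta)$ cannot be increased in (2) for any $\theta$.*

Inequality (3) already follows from Hsu et al. (2012) and is recorded for later use. The table compares the lower-tail exponents per observation, for large $n$ and $\theta\downarrow0$.

| Bound | Exponent |
|---|---|
| Wei et al. (2025), Appendix B | $0.091$ |
| Subgamma bound of arXiv:2612.51047 | $1-\sqrt3/2\approx0.134$ |
| Corollary 3.3 (optimal) | $\log(3/2)\approx0.405$ |

The same argument covers the contextual setting at a fixed sample size. Suppose the contexts are independent of the noise, and condition on them. The least-squares residual is then a projection of the noise, of some rank $r$. If $r\ge1$, both bounds hold for the residual sum of squares divided by $r$, with $r$ in place of $n-1$.

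## 4 General Case

We now allow eigenvalues of both signs. Fix $\lambda\in[0,1/2)$, put $\varepsilon=1-2\lambda$, and define
$$h_\varepsilon(b)=\begin{cases}-\tfrac12\log(1+2b),&-\lambda\le b\le0,\\ \varepsilon\,h(b/\varepsilon),&b\ge0.\end{cases}$$

**Theorem 4.1.** *Let $f$ be a polynomial of degree at most two on $\mathbb R^n$, with quadratic part $x^\top Bx$ and $B$ symmetric. If $f(x)\ge-\lambda\|x\|^2$ for all $x$, then*
$$\log\mathbb E\,e^{-f(X)}\le\operatorname{Tr}h_\varepsilon(B).$$

The hypothesis implies $B\succeq-\lambda I$, so the right side is defined. The case $\lambda=0$ gives Theorem 3.1. For $f(x)=x^\top Bx$ with $B\preceq0$, the right side is the Gaussian value. So the bound is attained for every admissible spectrum of one sign.

**Corollary 4.2.** *Let $A$ be symmetric and $\lambda_+=\max\{\lambda_{\max}(A),0\}$. For $t\ge0$ with $2t\lambda_+<1$,*
$$\log\mathbb E\,e^{t(X^\top AX-\operatorname{Tr}A)}\le\frac{t^2\|A\|_F^2}{1-2t\lambda_+}.$$
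*Consequently, for all $x>0$,*
$$\mathbb P\big(X^\top AX-\operatorname{Tr}A>2\|A\|_F\sqrt x+2\lambda_+x\big)\le e^{-x}.$$

Applying this to $\pm A$ and bounding $\lambda_+$ by $\|A\|$ recovers the constants of arXiv:2612.51047. In our version, negative eigenvalues do not enter the scale. In particular, both Gaussian sample-variance inequalities that Wei et al. quote from Laurent and Massart (2000) hold unchanged for every strictly subgaussian law.

## 5 Greedy Algorithm

The following policy uses neither confidence bounds nor the value of $\sigma$.

> **Algorithm 1: Greedy allocation with a warm start**
>
> **Input:** horizon $T$ and exponent $q$. Set $\tau=\lceil2\log_{3/2}T\rceil+1$.
>
> **Phase 1.** Select each arm $\tau$ times.
>
> **Phase 2.** In each remaining round, select an arm maximizing $\hat\sigma_k^{\,q}/N_k$. Here $N_k$ is the current count of arm $k$, and $\hat\sigma_k^2$ is its current sample variance.
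>
> **Output:** the $K$ sample means.

### 5.1 Analysis of Algorithm 1

**Theorem 5.1.** *There are constants $C$ and $T_0$, depending only on $K$ and $p$, such that for all $T\ge T_0$ and every instance, Algorithm 1 satisfies*
$$\operatorname{Reg}_T(\pi,\mathcal P)\le\frac1T\Big(\sum_{k=1}^K(\tau-n_k^*)_++C\log\log T\Big).$$

The sum counts the warm-start pulls that exceed the oracle allocation. On a fixed instance it eventually vanishes, leaving $O(\log\log T/T)$. In comparison, Appendix C.3 of Wei et al. gives the leading term $\frac{5Kp^2}{p+1}\frac{\log T}T$, with a remainder that depends on the instance.

To state the lower bound, define the *exploration floor* of a policy as
$$m(\pi)=\inf_{\mathcal P}\min_k\mathbb E_{\mathcal P}\,n_k.$$
The corresponding quantity for the oracle allocation $\boldsymbol n^*$ is zero.

**Theorem 5.2.** *Every policy with finite worst-case regret has $m=m(\pi)\ge1$ and*
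$$\sup_{\mathcal P}\operatorname{Reg}_T(\pi,\mathcal P)\ge\max\left\{\frac{(K-1)m}T,\ \Big(\frac23\Big)^m\Big(\frac T{K^2m}-1\Big)_+\right\}.$$

The first term is the cost of sampling arms whose variances are in fact tiny. The second is the cost of trusting an arm that has hidden its variance. Balancing them matches Theorem 5.1.

**Corollary 5.3.** *For fixed $K\ge2$ and $p\in[1,\infty)$,*
$$\inf_\pi\sup_{\mathcal P}\operatorname{Reg}_T(\pi,\mathcal P)=\frac{2(K-1)}{\log(3/2)}\cdot\frac{\log T}T+O\Big(\frac{\log\log T}T\Big).$$

We make two remarks. First, the leading constant, about $4.93(K-1)$, does not depend on $p$. Second, the result marks the limit of the exploration-free principle. On a fixed instance, the oracle's own pulls eventually cover the warm start. Uniformly over instances, a rate-optimal policy must give every arm at least $(2-o(1))\log_{3/2}T$ pulls in expectation, however few the oracle gives it.

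## 6 Conclusion and Discussions

Among strictly subgaussian laws, the Gaussian is extremal for the upper side of a positive semidefinite form, and $\zeta$ is extremal for the lower side. The atom of $\zeta$ at zero determines the minimax cost of not knowing the variances.

Two questions remain. We do not claim that Theorem 4.1 is exact for spectra of mixed sign, and the extremal laws there are unknown. Also, the allocation results are for finite $p$: the proof of Theorem 5.1 uses the smoothness of $R_p$ and does not cover $p=\infty$.

## Appendix A. Related Work

### A.1 Quadratic forms

Bobkov et al. (2024) study the class $\mathcal S$, and Achlioptas (2003) uses the law of $\zeta$ for random projections. For diagonal $B$ and $x_0=0$, Theorem 3.1 follows from the two-point extremal bound of Bennett (1962), applied to $-X_i^2$. Scaling $B$ to infinity in the theorem bounds the probability of an affine subspace of codimension $r$ by $(2/3)^r$. That limit is a version of Odlyzko's (1988) lemma. The new content is the bound for general $B$ at every finite scale.

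Ziemann (2025) integrates coordinates successively for diagonal-free forms. The preprint arXiv:2612.51047 combines a scalar bound for diagonally tilted coordinates with Gaussian comparison, and Lemma 3.2 is a scalar bound of a similar kind. The resolvent step in its proof is an instance of Jensen's operator inequality (Hansen and Pedersen 2003), which we prove directly in the form needed.

### A.2 Allocation

Greedy selection with forced sampling goes back to Antos et al. (2010). Carpentier et al. (2011) and Aznag et al. (2025) use upper confidence bounds, and Aznag et al. (2026) prove local minimax lower bounds. The new elements in Section 5 are the warm-start length, the guarantee uniform in the variances, and the matching constant.

## Appendix B. Proof of Section 3

### B.1 Proof of Lemma 3.2

Mixing the law of $X$ with the Rademacher law keeps it in $\mathcal S$, and the claim passes to the limit as the Rademacher weight tends to zero. We may therefore assume
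$$\mathbb EX^4=3-2\omega\ \text{ with }\ \omega\in(0,1],\qquad \mathbb Ee^{\ell X}<e^{\ell^2/2}\ \text{ for }\ \ell\ne0.$$
Define
$$F(b,\ell)=\log\mathbb Ee^{\ell X-bX^2}-h(b)-\tfrac12w(b)\ell^2.$$
This function is smooth on a neighborhood of $[0,\infty)\times\mathbb R$, and $F(0,\ell)<0$ for $\ell\ne0$. Suppose, for a contradiction, that $F(b_1,\ell_1)>0$ for some $b_1>0$ and $\ell_1$.

**Step 1: there is a first point of contact.** We have $h(b)=-b+b^2+O(b^3)$ and $w(b)=1-b/2+O(b^2)$. Since $\mathbb EX^3=0$, the cumulant expansion at the origin gives
$$F(b,\ell)=-\omega\Big(b^2-\frac{b\ell^2}4+\frac{\ell^4}{12}\Big)-\frac34(1-\omega)b\ell^2+O\big((b+\ell^2)^{5/2}\big).$$
The first bracket is a positive definite form in $(b,\ell^2)$. So $F<0$ on a punctured neighborhood of the origin in the half-plane $b\ge0$.

Next we bound $F$ for large $\ell$. Use $-bx^2\le-2byx+by^2$ with $y=\ell/(1+2b)$. Subgaussianity then gives
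$$\log\mathbb Ee^{\ell X-bX^2}\le\frac{\ell^2}{2(1+2b)}.$$
Since $1/c\ge1+2b+3b^2$, we also have $w-\frac1{1+2b}\ge\frac{3bc}{2(1+2b)}$. Together with $-h\le b$, this yields
$$F(b,\ell)\le b\Big(1-\frac{3c(b)\ell^2}{4(1+2b)}\Big).$$

It follows that $\{F\ge0,\ 0\le b\le b_1\}\setminus\{(0,0)\}$ is nonempty, compact, and contained in $\{b>0\}$. Choose a point $(b,\ell)$ of this set with $b$ minimal. Then $F<0$ on $(0,b)\times\mathbb R$, so at this point
$$F=0,\qquad\partial_\ell F=0,\qquad\partial_bF\ge0. \tag{4}$$

**Step 2: moments at the contact point.** Write $c=c(b)$, and set
$$\mu=\frac\ell{2b},\qquad a=\frac{1-c}c,\qquad\delta=b\mu^2(3-c),\qquad\varrho=\exp\big(-b(X-\mu)^2+3b+bc\mu^2\big).$$
By (1),
$$w\ell=(1-c)\mu,\qquad \tfrac12w\ell^2=b(1-c)\mu^2,\qquad-\tfrac12w'\ell^2=(1-c)\mu^2-c\delta.$$
The three conditions in (4) therefore become
$$\mathbb E\varrho=1+a,\qquad\mathbb E\varrho X=a\mu,\qquad\mathbb E\varrho X^2\le1+a\mu^2-\delta. \tag{5}$$
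The first four moments of $X$ give
$$\begin{aligned}\mathbb E\big[(X-\mu)^2\log\varrho\big]&=-b(3-2\omega+6\mu^2+\mu^4)+(1+\mu^2)(3b+bc\mu^2)\\&=2b\omega-\delta-b(1-c)\mu^4.\end{aligned}$$
By (1), $\delta^2/2\ge2b^2\mu^4\ge b(1-c)\mu^4$. Hence
$$\mathbb E\big[(X-\mu)^2\log\varrho\big]>-\delta-\delta^2/2. \tag{6}$$
We now show that (5) forces the opposite inequality.

**Step 3: a resolvent bound.** Let $V=(1,X)^\top$, $\xi=(-\mu,1)^\top$ and $e_2=(0,1)^\top$. Then $\mathbb EVV^\top=I$ and $\xi^\top V=X-\mu$. For $u\ge1$, (5) gives
$$N_u:=\begin{pmatrix}u+a&a\mu\\a\mu&u+a\mu^2-\delta\end{pmatrix}\succeq\mathbb E\big[(\varrho+u-1)VV^\top\big]\succ0.$$
With $y=N_u^{-1}\xi$, we obtain
$$\begin{aligned}\xi^\top N_u^{-1}\xi=2\xi^\top y-y^\top N_uy&\le\mathbb E\big[2(\xi^\top V)(y^\top V)-(\varrho+u-1)(y^\top V)^2\big]\\&\le\mathbb E\,\frac{(X-\mu)^2}{\varrho+u-1}.\end{aligned}$$
Put $\Gamma_u=e_2^\top N_u^{-1}e_2>0$. Using the identity $N_u\xi=u\xi-\delta e_2$ twice gives
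$$\xi^\top N_u^{-1}\xi=\frac{1+\mu^2}u+\frac\delta{u^2}+\frac{\delta^2\Gamma_u}{u^2}.$$
Now apply $\log\varrho=\int_1^\infty\big(\frac1u-\frac1{\varrho+u-1}\big)du$. The integrand has constant sign in $u$, and $\mathbb E[(X-\mu)^2|\log\varrho|]<\infty$, so Fubini's theorem applies. We get
$$\mathbb E\big[(X-\mu)^2\log\varrho\big]\le-\delta-\delta^2\int_1^\infty\frac{\Gamma_u}{u^2}\,du. \tag{7}$$

**Step 4: the integral is at least $1/2$.** The Schur complement formula gives
$$\frac1{\Gamma_u}=u+\mu^2\frac{au}{u+a}-\delta.$$
By the arithmetic–geometric mean inequality,
$$\Gamma_u\ge\frac2u-\frac1{u^2\Gamma_u}=\frac1u+\frac{\mu^2}{u^2}\Big(b(3-c)-\frac{au}{u+a}\Big).$$
The probability density $3u^{-4}$ on $[1,\infty)$ has mean $3/2$, and $au/(u+a)$ is concave in $u$. Jensen's inequality and (1) give
$$\int_1^\infty3u^{-4}\frac{au}{u+a}\,du\le\frac{3a}{3+2a}=\frac{3(1-c)}{2+c}\le\frac{6b}{2+c}\le b(3-c).$$
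The last step uses $(2+c)(3-c)\ge6$ on $[0,1]$. Therefore
$$\int_1^\infty\Gamma_uu^{-2}\,du\ge\int_1^\infty u^{-3}\,du=\frac12,$$
and (7) contradicts (6). ∎

### B.2 Proof of Theorem 3.1

Apply Theorem 4.1 with $\lambda=0$ and $f(x)=(x-x_0)^\top B(x-x_0)$. Its proof, in Appendix C, uses only Lemma 3.2 from this section. The equality case follows from independence and the definition of $h$. ∎

### B.3 Proof of Corollary 3.3

Let $X_i=(Y_i-\mu_Y)/\sigma_Y$, $W_m=\hat\sigma_m^2/\sigma_Y^2$ and $r=n-1$. Then $rW_n=X^\top\Pi X$, where $\Pi=I-\mathbf 1\mathbf 1^\top/n$ is a projection of rank $r$. Theorems 3.1 and 4.1 give
$$\mathbb Ee^{-trW_n}\le e^{rh(t)}\quad(t\ge0),\qquad\mathbb Ee^{trW_n}\le(1-2t)^{-r/2}\quad(0\le t<1/2).$$
The sample variance is a U-statistic, so $(W_m)_{m\ge2}$ is a reverse martingale (Serfling 1980, Chapter 5). Doob's maximal inequality for the reverse submartingale $(e^{-trW_m})_{m\ge n}$ yields
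$$\mathbb P(\exists m\ge n:W_m\le\theta)\le e^{r(t\theta+h(t))}.$$
Choosing $t$ with $c(t)=\theta$, or letting $t\to\infty$ if $\theta=0$, shows that
$$I(\theta)=\sup_{t\ge0}\{-t\theta-h(t)\}. \tag{8}$$
This proves (2). The same argument for $e^{trW_m}$, with $t=(1-1/\theta)/2$, proves (3). Substituting $h(t)\le-t+t^2$ into (8) gives $I(\theta)\ge(1-\theta)^2/4$.

For optimality, take the $X_i$ to be copies of $\zeta$. Then $rW_n\le\sum_iX_i^2=3S_n$, where $S_n\sim\operatorname{Bin}(n,1/3)$. By Stirling's formula,
$$\mathbb P(W_n\le\theta)\ge\mathbb P\big(S_n=\lfloor\theta r/3\rfloor\big)=e^{-nI(\theta)+o(n)}.\qquad∎$$

## Appendix C. Proof of Section 4

Let $c_\varepsilon=-h_\varepsilon'$. Then
$$\frac1{c_\varepsilon(b)}=\begin{cases}1+2b,&-\lambda\le b\le0,\\(1+2e^{3b/\varepsilon})/3,&b\ge0.\end{cases}$$
This function is strictly increasing and equals $\varepsilon$ at $-\lambda$. It is convex, because each piece is convex and the right derivative at zero is $2/\varepsilon\ge2$. For $b>-\lambda$, define
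$$w_\varepsilon(b)=\frac{1-\varepsilon c_\varepsilon(b)}{2(b+\lambda)},\qquad\text{so that}\qquad0<2w_\varepsilon(b)<\frac1{b+\lambda}. \tag{9}$$

### C.1 Two auxiliary lemmas

**Lemma C.1.** *For $X\in\mathcal S$, $b>-\lambda$ and $\ell\in\mathbb R$,*
$$\log\mathbb Ee^{\ell X-bX^2}\le h_\varepsilon(b)+\tfrac12w_\varepsilon(b)\ell^2.$$
*Also, $\log\mathbb Ee^{\lambda X^2}\le h_\varepsilon(-\lambda)$.*

*Proof.* First let $-\lambda\le b\le0$, and let $G$ be an independent standard Gaussian. Then
$$\mathbb Ee^{\ell X-bX^2}=\mathbb Ee^{(\ell+\sqrt{-2b}\,G)X}\le\mathbb Ee^{(\ell+\sqrt{-2b}\,G)^2/2}=(1+2b)^{-1/2}e^{\ell^2/(2(1+2b))}.$$
Since $w_\varepsilon(b)=1/(1+2b)$ for $-\lambda<b\le0$, this proves both claims in that range.

Now let $b>0$. Write $c=c(b/\varepsilon)$, $w=w(b/\varepsilon)$ and $H=\varepsilon/w+1-\varepsilon$. Decompose the exponent as
$$\ell X-bX^2=\varepsilon\Big(\frac\ell{wH}X-\frac b\varepsilon X^2\Big)+(1-\varepsilon)\frac\ell HX.$$
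Hölder's inequality and Lemma 3.2 bound the log-expectation by $h_\varepsilon(b)+\ell^2/(2H)$. It remains to show $1/H\le w_\varepsilon(b)$. We have
$$\frac1{w_\varepsilon(b)}=\frac{\varepsilon(1-c)\,w^{-1}+(1-\varepsilon)}{\varepsilon(1-c)+(1-\varepsilon)}.$$
This is an average of $w^{-1}\ge1$ and $1$, with weight at most $\varepsilon$ on $w^{-1}$. Hence it is at most $H$. ∎

**Lemma C.2.** *Let $B=\begin{pmatrix}B'&v\\v^\top&b\end{pmatrix}\succeq-\lambda I$ with $b>-\lambda$, and put $\tilde B=B'-2w_\varepsilon(b)vv^\top$. Then $\tilde B\succeq-\lambda I$ and*
$$h_\varepsilon(b)+\operatorname{Tr}h_\varepsilon(\tilde B)\le\operatorname{Tr}h_\varepsilon(B).$$

*Proof.* Define $\kappa$ by $\kappa+b=1/(2w_\varepsilon(b))$, and let $\alpha=(\kappa+b)c_\varepsilon(b)>0$. By (9), $\kappa-\lambda=\varepsilon\alpha>0$. So the affine function $y\mapsto(\kappa+y)/\alpha$ agrees with the convex function $1/c_\varepsilon$ at $y=-\lambda$ and $y=b$. It lies above $1/c_\varepsilon$ between these points and below it beyond $b$. Consequently,
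$$g(y)=h_\varepsilon(y)+\alpha\log(\kappa+y)$$
is nonincreasing on $[-\lambda,b]$ and nondecreasing on $[b,\infty)$.

The matrix $\tilde B+\kappa I$ is the Schur complement of the last diagonal entry in $B+\kappa I\succ0$. Thus
$$\det(B+\kappa I)=(b+\kappa)\det(\tilde B+\kappa I), \tag{10}$$
and $(\tilde B+\kappa I)^{-1}$ is a principal submatrix of $(B+\kappa I)^{-1}$. By Cauchy's interlacing theorem, the eigenvalues $\beta_j$ of $B$ and $\tilde\beta_j$ of $\tilde B$ satisfy
$$-\lambda\le\beta_1\le\tilde\beta_1\le\beta_2\le\dots\le\tilde\beta_{n-1}\le\beta_n.$$
Let $i$ be the number of indices $j$ with $\tilde\beta_j\le b$. The shape of $g$ gives:

- $g(\tilde\beta_j)\le g(\beta_j)$ for $j\le i$;
- $g(\tilde\beta_j)\le g(\beta_{j+1})$ for $j>i$;
- $g(b)\le g(\beta_{i+1})$.

Summing, we get $g(b)+\operatorname{Tr}g(\tilde B)\le\operatorname{Tr}g(B)$. The terms involving $\alpha$ cancel by (10). ∎

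### C.2 Proof of Theorem 4.1

We use induction on $n$. For $n=0$, $f$ is a nonnegative constant and the claim holds. For $n\ge1$, partition $B$ as in Lemma C.2 and write
$$f(x',x_n)=bx_n^2-\ell(x')x_n+f_0(x').$$
Here $\ell$ is affine with linear part $-2v^\top x'$, and $f_0$ has quadratic part $x'^\top B'x'$.

Suppose first that $b=-\lambda$. Then $f+\lambda\|x\|^2$ is nonnegative and affine in $x_n$, which forces $\ell\equiv0$ and $v=0$. The claim follows from independence, Lemma C.1, and the induction hypothesis for $f_0$.

Now suppose $b>-\lambda$, and set $\tilde f=f_0-\frac12w_\varepsilon(b)\ell^2$. Its quadratic part has matrix $\tilde B$. By (9),
$$\tilde f(x')\ge f_0(x')-\frac{\ell(x')^2}{4(b+\lambda)}=\min_{x_n}\{f(x',x_n)+\lambda x_n^2\}\ge-\lambda\|x'\|^2.$$
Apply Lemma C.1 conditionally on $X'=(X_1,\dots,X_{n-1})$, then the induction hypothesis, and then Lemma C.2:
$$\log\mathbb Ee^{-f(X)}\le h_\varepsilon(b)+\log\mathbb Ee^{-\tilde f(X')}\le h_\varepsilon(b)+\operatorname{Tr}h_\varepsilon(\tilde B)\le\operatorname{Tr}h_\varepsilon(B).\qquad∎$$

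### C.3 Proof of Corollary 4.2

We have $h_\varepsilon(b)+b\le b^2/\varepsilon$ for all $b\ge-\lambda$. For $b\ge0$, this follows from (1). For $b\le0$, the left side equals $\int_b^0\frac{-2y}{1+2y}\,dy$, and $1+2y\ge\varepsilon$ on the range of integration.

Apply Theorem 4.1 with $f(x)=-tx^\top Ax$ and $\lambda=t\lambda_+$, and sum this inequality over the eigenvalues. This gives the first claim. The second follows from the standard subgamma bound (Boucheron et al. 2013, Section 2.4): if $\log\mathbb Ee^{tZ}\le\nu t^2/(2(1-st))$ whenever $t\ge0$ and $st<1$, then $\mathbb P(Z>\sqrt{2\nu x}+sx)\le e^{-x}$. ∎

## Appendix D. Proof of Section 5

We give each arm an infinite i.i.d. sequence of samples, which the policy reads in order. Write $Q=R_p(\boldsymbol n)/R_p(\boldsymbol n^*)\ge1$.

### D.1 Proof of Theorem 5.1

Constants $C$ depend only on $K$ and $p$, and may change between lines. Take $T$ large enough that $5\le\tau\le\sqrt T$ and $K\tau\le T/2$. Put $\gamma=q/2\le1$. Let $W_{k,n}$ be the sample variance of the first $n$ samples of arm $k$, divided by $\sigma_k^2$.

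Define $\phi(x)=x^{-p}-1+p(x-1)\ge0$. The formula for $\boldsymbol n^*$ gives $Q^p=\sum_k(n_k^*/T)(n_k^*/n_k)^p$. Since $\sum_kn_k=\sum_kn_k^*=T$, this equals $1+T^{-1}\sum_kn_k^*\phi(n_k/n_k^*)$. Therefore
$$Q\le\max_k\frac{n_k^*}{n_k}\le T,\qquad Q-1\le\frac1{pT}\sum_kn_k^*\,\phi\Big(\frac{n_k}{n_k^*}\Big). \tag{11}$$

**Step 1: concentration.** Let $\mathcal G$ be the event that $W_{k,n}\in[1/20,20]$ for all $k$ and all $n\ge\tau$. Let $\mathcal H\supseteq\mathcal G$ be the same event with the interval $[\tau^{-2},20]$.

With $r=\tau-1$, we have $(2/3)^r\le T^{-2}$. Numerically, $J(20)>\log\frac32$ and $I(1/20)>0.33>\frac34\log\frac32$. Taking $t=\log\tau$ in (8) gives
$$e^{-rI(\tau^{-2})}\le e^{r\tau^{-2}\log\tau}\big(1+\tfrac12\tau^{-3}\big)^r(2/3)^r\le2T^{-2}.$$
Corollary 3.3 now yields
$$\mathbb P(\mathcal H^c)\le3KT^{-2},\qquad\mathbb P(\mathcal H\setminus\mathcal G)\le KT^{-3/2}. \tag{12}$$

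Define
$$\Xi=\max_k\max_{\tau\le n\le T}\sqrt n\,|W_{k,n}-1|.$$
Since $J(1+y)\ge y^2/(4(1+y))$, Corollary 3.3 gives
$$\mathbb P\big(\exists n\ge n_0:|W_{k,n}-1|\ge y\big)\le2e^{-(n_0-1)y^2/80}\qquad(0\le y\le19).$$
Deviations above $19$ do not occur on $\mathcal G$. Cover $[\tau,T]$ by at most $\log_2T$ blocks $[n_0,2n_0)$, in each of which $n\le4(n_0-1)$. A union bound gives
$$\mathbb P(\Xi^2\ge x,\ \mathcal G)\le2K(\log_2T)\,e^{-x/320}.$$
Integrating the smaller of this bound and $1$ over $x\ge0$, we obtain
$$\mathbb E[\Xi^2;\mathcal G]\le C\log\log T. \tag{13}$$

**Step 2: a common threshold.** Up to a factor common to all arms, the index of arm $k$ at count $n$ is $n_k^*W_{k,n}^\gamma/n$. On $\mathcal H$ these indices are positive. Let $1/s$ be the smallest winning index over the rounds of Phase 2, and put $y_k=sn_k^*$. The final counts satisfy:

- **(a)** For each $k$, some $n_k'\in[\tau,n_k]$ has $n_k'\ge y_kW_{k,n_k'}^\gamma$.
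- **(b)** If $n_k>\tau$, then $n_k-1\le y_kW_{k,n_k-1}^\gamma$.

For (a), take the counts at a round with the smallest winning index. For (b), take the round in which arm $k$ is last selected.

On $\mathcal H$, (b) gives $n_k\le\tau+20y_k$ for every $k$. Summing over $k$ gives $s\ge1/40$. Then (a) gives $n_k\ge n_k^*/(40\tau^2)$. By (11) and (12),
$$\mathbb E[Q;\mathcal G^c]\le3K/T+40K\tau^2T^{-3/2}\le C/T. \tag{14}$$

**Step 3: the good event.** On $\mathcal G$, (a) gives $n_k\ge n_k'\ge y_k/20$. Hence $s\le20$ and $n_k\ge n_k^*/800$. Since $|W^\gamma-1|\le|W-1|$, (a) also gives
$$y_k-n_k\le\Xi\sqrt{20y_k}\qquad\text{for all }k. \tag{15}$$
Similarly,
$$n_k-y_k\le1+\Xi\sqrt{y_k}\qquad\text{if }n_k>\tau. \tag{16}$$
Indeed, (16) is immediate if $n_k-1\le y_k$, and otherwise it follows from (b).

Sum (15) and (16) over $k$, using $n_k-y_k\le\tau$ when $n_k=\tau$. This gives $|s-1|T\le K\tau+C\Xi\sqrt T$. Since $\tau\le\sqrt T$ and $n_k^*\le T$,
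$$|y_k-n_k^*|=|s-1|\,n_k^*\le C(1+\Xi)\sqrt{n_k^*}.$$
If $n_k>\tau$, then (b) gives $1\le400n_k^*$, which absorbs the additive $1$ in (16). Thus, unless $n_k=\tau>n_k^*$,
$$|n_k-n_k^*|\le C(1+\Xi)\sqrt{n_k^*}.$$
Because $\phi(x)\le C(x-1)^2$ for $x\ge1/800$, each such arm has $n_k^*\phi(n_k/n_k^*)\le C(1+\Xi^2)$.

For an arm with $n_k=\tau>n_k^*$, we instead use $\phi(x)\le p(x-1)$ for $x\ge1$. This gives $n_k^*\phi(n_k/n_k^*)\le p(\tau-n_k^*)$. By (11), on $\mathcal G$,
$$Q-1\le\frac1T\Big(\sum_k(\tau-n_k^*)_++C(1+\Xi^2)\Big).$$
Taking expectations and using (13) and (14) completes the proof. ∎

### D.2 Proof of Theorem 5.2

Finite regret forces $n_k\ge1$ almost surely on every instance, so $m\ge1$.

**The first bound.** Take Gaussian arms with $\sigma_1=\sigma$ and $\sigma_k=\eta$ for $k\ge2$. By the definition of $m$, we have $\mathbb En_1\le T-(K-1)m$ for every $\eta\in(0,\sigma]$. Jensen's inequality gives
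$$\mathbb ER_p(\boldsymbol n)\ge\frac{\sigma^2}{T-(K-1)m}.$$
As $\eta\to0$, $R_p(\boldsymbol n^*)\to\sigma^2/T$. So the worst-case regret is at least $(K-1)m/T$.

**The second bound.** Fix an instance $\mathcal P$ and an arm $k$. Let $\bar\sigma=\max_j\sigma_j$ and $L=\sqrt{\bar\sigma^2-\sigma_k^2}$. Form $\mathcal P'$ by adding $L\zeta_i$ to the $i$-th sample of arm $k$, where the $\zeta_i$ are i.i.d. copies of $\zeta$, independent of everything else. Then $\mathcal P'$ satisfies Assumption 2.2, and its arm $k$ has variance $\bar\sigma^2$. Since $q\ge1$, its oracle value is at most $K^2\bar\sigma^2/T$.

Run the policy on both instances with the same underlying samples and the same internal randomness. Let $N$ be the number of pulls of arm $k$ in the run on $\mathcal P$. Given that run, the event $\zeta_1=\dots=\zeta_N=0$ has probability $(2/3)^N$. On this event the two runs coincide, so the ratio $Q$ for $\mathcal P'$ is at least $T/(K^2N)$. Since $Q\ge1$ always,
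$$\operatorname{Reg}_T(\pi,\mathcal P')\ge\mathbb E_{\mathcal P}\,\psi(N),\qquad\psi(x)=\Big(\frac23\Big)^x\Big(\frac T{K^2x}-1\Big)_+.$$
The function $\psi$ is a product of two nonnegative, nonincreasing convex functions on $(0,\infty)$. It is therefore convex, nonincreasing and continuous. By Jensen's inequality, the worst-case regret is at least $\psi(\mathbb E_{\mathcal P}N)$. Choosing $(\mathcal P,k)$ so that $\mathbb E_{\mathcal P}N$ tends to $m$ gives the claim. ∎

### D.3 Proof of Corollary 5.3

When $T\ge K\tau$, at most $K-1$ arms have $n_k^*<\tau$. Theorem 5.1 therefore gives the upper bound.

For the lower bound, let
$$m_0=\log_{3/2}\frac{T^2}{\log^3T}=2\log_{3/2}T-O(\log\log T).$$
If $m(\pi)\ge m_0$, the first term in Theorem 5.2 is at least $(K-1)m_0/T$. If $m(\pi)<m_0$, the second term is at least
$$\psi(m_0)=\frac{\log^3T}{T^2}\Big(\frac T{K^2m_0}-1\Big)_+.$$
This has order $\log^2T/T$, so it exceeds $(K-1)m_0/T$ for large $T$. In both cases the worst-case regret is at least $(K-1)m_0/T$. ∎
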